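# Approximating inverse minimum cost flow problems under the sum-type Hamming distance on dense and expanding networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inverse minimum cost flow problem is polynomially solvable under the bottleneck-type weighted Hamming distance, but it is APX-hard under the sum-type distance. In this paper, the sum-type problem is studied on networks whose penalty-weighted graph has few large eigenvalues. These include dense networks with comparable penalties and sufficiently good expanders of bounded degree. Let OPT be the optimal value and W the total penalty. For each fixed ε > 0, a deterministic polynomial algorithm finds on such networks a solution of value at most 2·OPT + εW, for arbitrary costs and modification bounds given in binary. If the modifications are unbounded, the value is at most OPT + εW. Assuming the Small Set Expansion Hypothesis and P ≠ NP, the factor 2 cannot be lowered, even on dense networks with unit penalties. If the given flow lies strictly between zero and capacity on every arc of a sufficiently good expander, the guarantees improve to the ratios 2 + ε and 1 + ε.

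*Keywords:* Combinatorial optimization; Minimum cost flow problem; Inverse problem; Hamming distance; Approximation algorithm

## 1. Introduction

Let $N(V,A,\mathbf u,\mathbf c)$ be a network with $n$ nodes, $m$ arcs, capacities $\mathbf u$, costs $\mathbf c$ and node supplies $b(i)$. Its minimum cost flow (MCF) problem is

$$
\begin{aligned}
\min\ &\sum_{(i,j)\in A}c_{ij}x_{ij},\\
&\sum_{j:(i,j)\in A}x_{ij}-\sum_{j:(j,i)\in A}x_{ji}=b(i)\quad\forall i\in V,\\
&0\le x_{ij}\le u_{ij}\quad\forall (i,j)\in A.
\end{aligned}\tag{1}
$$

In the inverse minimum cost flow (IMCF) problem, a feasible flow $\mathbf x^0$ is given and must be made optimal by changing costs within prescribed bounds. Under the weighted Hamming distance, each changed arc incurs a fixed penalty. The bottleneck-type problem minimizes the largest penalty incurred, and the sum-type problem minimizes their total.

Jiang, Liu, Wu, and Yao (2010) studied both problems. Tayyebi and Aman (2014) found an error in their bottleneck algorithm and solved that case in strongly polynomial time by working with node potentials. For the sum-type case, Jiang et al. (2010) proved APX-hardness from the feedback arc set problem. Under the Unique Games Conjecture, the same reduction excludes every constant ratio (Guruswami, Håstad, Manokaran, Raghavendra, & Charikar, 2011). Parameterized algorithms for the related problem of destroying all negative cycles are given by Bérczi, Göke, Mendoza-Cadena, and Mnich (2022).

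It is therefore natural to ask on which networks the sum-type problem can be solved well. Dense instances of many problems, including feedback arc set, have additive approximation schemes (Arora, Karger, & Karpinski, 1999; Arora, Frieze, & Kaplan, 2002). For constraint satisfaction over a small set of labels, such schemes extend to graphs of low *threshold rank*, that is, graphs with few eigenvalues above a given threshold (Barak, Raghavendra, & Steurer, 2011; see also Guruswami & Sinop, 2011).

These schemes do not cover the IMCF problem, for three reasons. First, its labels are node potentials, which take exponentially many values. Second, for general constraints the required eigenvalue threshold tends to zero as the number of labels grows. Third, the modification bounds are constraints that may never be violated. Cohen-Addad et al. (2024) handled real labels in the dense systems of equations that arise in low-rank approximation, and asked about other constraint problems over the reals.

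In this paper, all three difficulties are overcome. Let OPT be the optimal sum-type value, $W$ the total penalty of all arcs, and $\ell$ the input length. Let $k$ be the threshold rank of the penalty-weighted graph at the threshold $(\varepsilon/300)^6$, which does not depend on the costs. We prove the following results.

- In time $\ell^{O(k/\varepsilon^{14})}$, one can find a solution of value at most $2\,\mathrm{OPT}+\varepsilon W$. If the modifications are unbounded, the value is at most $\mathrm{OPT}+\varepsilon W$ (Theorem 5.1). For fixed $\varepsilon$, this is polynomial on dense networks with comparable penalties and on sufficiently good expanders.
- Under the Small Set Expansion Hypothesis, it is NP-hard to improve the factor 2, even on dense networks with unit penalties (Theorem 3.2). In this sense the modification bounds raise the best possible factor from 1 to exactly 2.
- If $0<x^0_{ij}<u_{ij}$ on every arc and the network is a sufficiently good expander, the additive term can be replaced by $\varepsilon\,\mathrm{OPT}$ (Theorem 6.1).

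The exponents are large, and the results are meant to classify the problem rather than to give a practical method.

Section 2 formulates the problem, and Section 3 gives the lower bound. Section 4 develops the two main tools, which are combined in Section 5. Section 6 treats interior flows.

## 2. Problem definition

In this section, the sum-type problem is expressed through node potentials, and the threshold rank is introduced.

We assume that there are no loops and that all capacities are positive. The costs are integers. The penalties $w_{ij}$ are nonnegative integers with sum $W>0$. The bounds $p_{ij},q_{ij}$ are nonnegative integers or $+\infty$. The problem is

$$
\begin{aligned}
\min\ &\sum_{(i,j)\in A}w_{ij}H(d_{ij},c_{ij}),\\
&\mathbf x^0\text{ is a minimum cost flow of }N(V,A,\mathbf u,\mathbf d),\\
&-p_{ij}\le d_{ij}-c_{ij}\le q_{ij}\quad\forall(i,j)\in A,
\end{aligned}\tag{2}
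$$

where $H(d,c)$ is 1 for $d\ne c$ and 0 for $d=c$. The *modifications are unbounded* if all $p_{ij}$ and $q_{ij}$ are infinite.

### 2.1. Potentials

Let $A'$ be the set of residual arcs. Each $e\in A'$ has a cost $c'_e$, a limit $\bar c_e$ and a penalty $w_e$:

- if $x^0_{ij}<u_{ij}$, there is a residual arc $e=(i,j)$ with $c'_e=c_{ij}$ and $\bar c_e=c_{ij}+q_{ij}$;
- if $x^0_{ij}>0$, there is a residual arc $e=(j,i)$ with $c'_e=-c_{ij}$ and $\bar c_e=-c_{ij}+p_{ij}$.

In both cases $w_e=w_{ij}$. Let $C\ge1$ be the least integer bounding all $|c'_e|$ and all finite $|\bar c_e|$.

**Lemma 2.1** (Ahuja, Magnanti, & Orlin, 1993). *The flow $\mathbf x^0$ is optimal for (1) if and only if some $\pi\in\mathbb R^V$ satisfies $\pi_i-\pi_j\le c'_e$ for every $e=(i,j)\in A'$.*

We also use a standard fact from the same book. Regard each inequality $\pi_i-\pi_j\le\theta$ of a system as an arc $(i,j)$ of length $\theta$. The system is feasible exactly when no cycle is negative. In that case a solution is obtained by letting $\pi_i$ be the least length of a path starting at $i$, the empty path included. We call it the *path solution*.

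A potential $\pi$ is *admissible* if $\pi_i-\pi_j\le\bar c_e$ for all $e=(i,j)\in A'$. For two potentials $y,z$, put

$$
F(y,z)=\sum_{e=(i,j)\in A'}w_e\,\mathbf 1[y_i-z_j>c'_e],\qquad f(\pi)=F(\pi,\pi).
$$

The function $F$ is nondecreasing in $y$ and nonincreasing in $z$.

**Lemma 2.2.** *Every admissible $\pi$ yields a feasible solution of (2) of value $f(\pi)$. If (2) is feasible, then OPT is the minimum of $f$ over admissible potentials, and this minimum is attained by an integer potential in $[-nC,0]^V$.*

**Proof.** Let $\pi$ be admissible. At most one residual copy of an arc $(i,j)$ is violated by $\pi$. If one is, set $d_{ij}=\pi_i-\pi_j$. Otherwise set $d_{ij}=c_{ij}$. Admissibility gives the bounds in (2), Lemma 2.1 gives the optimality of $\mathbf x^0$, and the value is $f(\pi)$.

Conversely, let $\mathbf d$ be feasible, and take $\pi$ from Lemma 2.1 applied to $\mathbf d$. Then $\pi$ is admissible and violates only copies of modified arcs, at most one for each. Finally, replace $\pi$ by the path solution of the admissibility conditions together with those inequalities $\pi_i-\pi_j\le c'_e$ that $\pi$ satisfies. This does not increase $f$. □

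Thus (2) is feasible exactly when the lengths $\bar c$ give no negative cycle, which we assume from now on. Let $\operatorname{dist}(i,j)\le+\infty$ be the distance from $i$ to $j$ for these lengths.

A *lower request* is a condition $y_i\ge\theta$, and an *upper request* is a condition $y_j\le\theta'$, where $\theta,\theta'$ are integers. These two requests *conflict* if $\theta-\theta'>\operatorname{dist}(i,j)$.

**Lemma 2.3.**

*(a) A finite set of requests is met by an admissible potential if and only if no two of them conflict. The potential can be chosen integral.*

*(b) Given requests with nonnegative rational weights, one can find in polynomial time an integer admissible potential that minimizes the weight of unmet requests over all admissible potentials.*

**Proof.** Add a node $o$ with potential zero. Represent a lower request by an arc $(o,i)$ of length $-\theta$, and an upper request by an arc $(j,o)$ of length $\theta'$. A simple negative cycle must pass through $o$, so it uses exactly one request of each kind. This proves (a). Hence (b) is a minimum weight vertex cover problem in the bipartite conflict graph, which is solved by a minimum cut. □

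**Lemma 2.4.** *If $y$ and $z$ are admissible, then $\pi=\lfloor (y+z)/2\rfloor$ is admissible, and $f(\pi)\le F(y,z)+F(z,y)$.*

**Proof.** The midpoint $(y+z)/2$ is admissible by convexity. If $y_i-z_j\le c'_e$ and $z_i-y_j\le c'_e$, then the midpoint satisfies the inequality of $e$. Rounding all coordinates down preserves every difference inequality with an integer right-hand side. □

Minimum cuts and half-sums are used in a similar way for integer programs with two variables per inequality by Hochbaum, Megiddo, Naor, and Tamir (1993).

### 2.2. Threshold rank

Let $\omega_{ij}=\omega_{ji}$ be the total penalty of the arcs of $A$ between $i$ and $j$, in either direction. The residual arcs from $i$ to $j$ have total penalty at most $\omega_{ij}$. Define

$$
\deg(i)=\sum_j\omega_{ij},\qquad \mu_i=\deg(i)+\frac Wn,\qquad D=\operatorname{diag}(\mu),\qquad G_{ij}=\frac{\omega_{ij}}{\sqrt{\mu_i\mu_j}}.
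$$

Then $\sum_i\mu_i=3W$. The matrix $G$ is symmetric and nonnegative, and $G\sqrt\mu\le\sqrt\mu$. Therefore its operator norm satisfies $\|G\|\le1$.

For $0<\lambda<2/3$, the *threshold rank* $\rho(\lambda)$ is the number of eigenvalues of $G$ greater than $\lambda$. It is at least 1, since the Rayleigh quotient of $\sqrt\mu$ is $2/3$. It can be computed in polynomial time from the inertia of $(\omega_{ij})-\lambda D$. It does not depend on the costs, the flow or the bounds.

Two estimates will be used. Since $\mu_i\ge W/n$,

$$
\rho(\lambda)\le\frac{\operatorname{tr}G^2}{\lambda^2}\le\frac{2n^2\max_{i,j}\omega_{ij}}{\lambda^2W}.\tag{3}
$$

Call the network a *$\lambda$-expander* if all degrees are positive and the matrix $\big(\omega_{ij}/\sqrt{\deg(i)\deg(j)}\big)$ has second largest eigenvalue at most $\lambda$. Since $\mu_i\ge\deg(i)$, the Courant–Fischer theorem gives $\rho(\lambda)=1$ for every $\lambda$-expander.

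**Lemma 2.5.** *Every positive semidefinite matrix $X$ satisfies $\operatorname{tr}(GX)\le\|X\|\rho(\lambda)+\lambda\operatorname{tr}X$.*

**Proof.** Evaluate the trace in an orthonormal eigenbasis of $G$. The diagonal entries of $X$ in this basis lie in $[0,\|X\|]$, and no eigenvalue of $G$ exceeds 1. □

The next lemma is a version of a comparison inequality of Anderson, Hopkins, Rajaraman, and Steurer (2025), based on a tensoring argument of Barak et al. (2011). A proof is included for completeness.

**Lemma 2.6.** *Let $0<\gamma<1$, and let $M$ be a matrix with $0\le M_{ij}\le G_{ij}$ for all $i,j$. Then at most $4\rho(\gamma^2/4)/\gamma^2$ singular values of $M$ exceed $\gamma$.*

**Proof.** Suppose there are $r\ge1$ such values. Put the corresponding left and right singular vectors into two $n\times r$ matrices, with rows $\varphi_i$ and $\varphi'_i$. Then

$$\gamma r\le\sum_{i,j}G_{ij}|\langle\varphi_i,\varphi'_j\rangle|,\qquad \sum_{i,j}G_{ij}\|\varphi_i\|\|\varphi'_j\|\le r.$$

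Let $\psi_i=\varphi_i\otimes\varphi_i/\|\varphi_i\|$, with $\psi_i=0$ if $\varphi_i=0$, and define $\psi'_i$ likewise. All inner products among these vectors are nonnegative. The Cauchy–Schwarz inequality gives $\sum_{i,j}G_{ij}\langle\psi_i,\psi'_j\rangle\ge\gamma^2r$.

The Gram matrix of the $\psi_i$ has trace $r$. Orthonormality of the singular vectors gives $\sum_j\langle\psi_i,\psi_j\rangle\|\varphi_j\|=\|\varphi_i\|$. By the Perron–Frobenius theorem, this Gram matrix has norm at most 1. The same holds for the $\psi'_i$.

Hence the Gram matrix $X$ of the vectors $\psi_i+\psi'_i$ satisfies $\|X\|\le4$, $\operatorname{tr}X\le4r$ and $\operatorname{tr}(GX)\ge2\gamma^2r$. Lemma 2.5 gives $2\gamma^2r\le4\rho(\gamma^2/4)+\gamma^2r$. □

## 3. A hard family of dense networks

In this section, it is shown that the modification bounds force a factor of 2, under the Small Set Expansion Hypothesis (SSEH) of Raghavendra and Steurer (2010). The hypothesis is used only through the following result.

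**Lemma 3.1** (Manurangsi, 2018). *Assume SSEH, and fix $\delta>0$. Given a bipartite graph with sides $U_1,U_2$ of equal size, it is NP-hard to distinguish the following cases.*

*(Yes) Some subsets $S_1\subseteq U_1$ and $S_2\subseteq U_2$, each of density at least $1/2-\delta$, are completely joined.*

*(No) No two such subsets of density at least $\delta$ are completely joined.*

The construction below follows the pattern used for precedence-constrained scheduling by Bansal and Khot (2009).

**Theorem 3.2.** *Assume SSEH, and fix $0<\eta<1$. It is NP-hard to find a solution of (2) of value at most $(2-\eta)\mathrm{OPT}+\eta W/10$. This holds for feasible instances with unit penalties, finite bounds, costs in $\{0,-1\}$, no parallel arcs and $m\ge n^2/4$.*

**Proof.** Choose an integer $t$ and then $\delta>0$ so that $\zeta=2^{-t}+2t\delta<\eta/10$. Take a graph from Lemma 3.1 whose sides have size at least $1/\delta$.

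The node set is $U_1^t\cup U_2^t$. Write $Z=|U_1|^{2t}=n^2/4$. All supplies are zero, all capacities and penalties are 1, $\mathbf x^0=0$ and $\mathbf p=0$. For $a\in U_1^t$ and $b\in U_2^t$, create:

- an arc $(b,a)$ with cost $-1$ and $q=2^t$;
- a *fixed* arc $(a,b)$ with cost 0 and $q=0$, provided that $a_l$ and $b_l$ are nonadjacent for every $l$.

Then $Z\le m=W\le2Z$, and the zero potential is admissible. A fixed arc forces $\pi_a\le\pi_b$. For an admissible integer potential, $f(\pi)$ is the number of pairs $(a,b)$ with $\pi_a\le\pi_b$.

*The Yes case.* Shrink $S_1,S_2$ until their densities are within $\delta$ of $1/2$, and put

$$
\pi_a=\sum_{l=1}^t2^{l-1}\mathbf 1[a_l\in S_1],\qquad \pi_b=\sum_{l=1}^t2^{l-1}\mathbf 1[b_l\notin S_2].
$$

Along a fixed arc, $a_l\in S_1$ implies $b_l\notin S_2$. All potentials lie in $[0,2^t-1]$, so $\pi$ is admissible. For uniformly random $a$ and $b$, the $2t$ bits above are independent, and each is within $\delta$ of a fair bit. Therefore $\mathrm{OPT}\le(1/2+\zeta)Z$.

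*The No case.* We claim that any sets $X\subseteq U_1^t$ and $Y\subseteq U_2^t$ of density at least $t\delta$ are joined by a fixed arc. For $t=1$, this is the No condition. For $t>1$, the first coordinates whose fibre in $X$ has density at least $(t-1)\delta$ form a set of density at least $\delta$. The same is true for $Y$. Choose a nonadjacent pair of such coordinates and apply induction to their fibres.

Now let $\pi$ be an admissible integer potential. Let $\theta$ be the largest number for which $\{a:\pi_a\ge\theta\}$ has density at least $t\delta$. Then $\{a:\pi_a>\theta\}$ has density below $t\delta$. By the claim, so does $\{b:\pi_b<\theta\}$. Every pair with $\pi_a>\pi_b$ meets one of these two sets. Hence $\mathrm{OPT}\ge(1-\zeta)Z$.

In the Yes case, a solution with the stated guarantee has value at most

$$(2-\eta)(1/2+\zeta)Z+\eta Z/5<(1-\zeta)Z.$$

It therefore distinguishes the two cases. □

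**Remark 3.3.** Even with unbounded modifications, a polynomial approximation scheme needs both an additive term and a restriction on the network, unless P = NP.

To see this, give the arcs of a digraph cost $-1$, penalty 1 and flow 0. Then OPT is the size of a minimum feedback arc set. Adding all missing arcs with cost $n$ does not change OPT, so the problem is APX-hard on complete networks. Without the added arcs, a polynomial scheme with error $\varepsilon W$ on all networks would give an approximation scheme for the maximum acyclic subgraph problem, whose optimum is at least $W/2$. That problem is APX-hard (Papadimitriou & Yannakakis, 1991).

## 4. Two enumeration procedures

In this section, the potentials are first confined to a short list of values. Then a small family of product distributions is built that imitates every potential with values in the list.

Throughout, $Q\ge4$ is an integer, and

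$$\alpha=1/Q,\qquad \gamma=\alpha^3/4,\qquad k=\rho(\gamma^2/4).$$

### 4.1. Reducing the number of values

The reduced costs of an optimal solution may have very different magnitudes in different parts of the network. We therefore give each node its own scale and locate its potential only to within that scale.

**Lemma 4.1.** *In time $\ell^{O(k/\alpha^2)}$, one can compute a family of sets $L\subset\mathbb Z$ with $2\le|L|\le\ell^{O(1/\alpha)}$ such that the following holds. For some $L$ in the family, there are $\pi^-,\pi^+\in L^V$ and an admissible $\pi^\circ$ satisfying*

$$
\pi^-\le\pi^\circ\le\pi^+,\qquad F(\pi^+,\pi^-)\le\mathrm{OPT}+6\alpha W.\tag{4}
$$

**Proof.** Let $\pi^*\in[-nC,0]^V$ be an optimal integer potential. It is used only in the analysis. The proof has five parts.

*Part 1: scales.* A *scale* is one of the numbers $1,2,4,\dots,s_{\max}$, where $s_{\max}$ is the least power of two that is at least $nC$. For $e=(i,j)\in A$ and a scale $s$, let

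$$\sigma_e=|c_{ij}-\pi^*_i+\pi^*_j|,\qquad E_s=\{e\in A:\sigma_e\le4s\}.$$

Note that $E_{s_{\max}}=A$.

Start with all nodes and process the scales in decreasing order. In phase $s$, repeatedly remove any node $v$ whose $E_s$-arcs to or from the remaining nodes have total penalty below $\alpha\mu_v$. Call those arcs *lost*. Let $K_s$ be the set of nodes remaining after phase $s$.

The lost arcs have total penalty at most $3\alpha W<W$. In particular, $K_{s_{\max}}$ is nonempty. For $v\in K_{s_{\max}}$, let $s_v$ be the least scale $s$ with $v\in K_s$.

We claim that every arc $e$ that is not lost has both ends $i,j$ in $K_{s_{\max}}$ and satisfies

$$
\sigma_e\ge(s_i-1)+(s_j-1).\tag{5}
$$

If neither end is ever removed, the right-hand side is zero. Otherwise, suppose that $i$ is removed first, in phase $s$. Since $e$ is not lost, $e\notin E_s$. Hence $s<s_{\max}$, $s_j\le s_i=2s$ and $\sigma_e>4s$. This proves the claim.

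*Part 2: anchors.* Let $G_s$ be defined like $G$, with the same $\mu$, but using only the arcs of $E_s$ with both ends in $K_s$. These matrices increase entrywise with $s$ and are bounded by $G$. Put $h=\lceil2\ln(3n)/\alpha\rceil$. For $v\in K_{s_{\max}}$, let

$$\varphi_v=(I+G_{s_v})^h\mathbf e_v,$$

where $\mathbf e_v$ is the unit vector of $v$. Then $\varphi_v\ge0$ and $\|\varphi_v\|\ge1$.

Write $s=s_v$, and let $\chi$ equal $\sqrt\mu$ on $K_s$ and zero elsewhere. The removal rule gives $G_s\chi\ge\alpha\chi$. Thus $\langle\varphi_v,\chi\rangle\ge(1+\alpha)^h\sqrt{\mu_v}$, and so

$$\|\varphi_v\|^2\ge(1+\alpha)^{2h}/(3n).$$

The numbers $m_t=\mathbf e_v^T(I+G_s)^t\mathbf e_v$ are the moments of a probability measure on $[0,2]$, and $m_{2h}=\|\varphi_v\|^2$. Jensen's inequality gives

$$
\frac{m_{2h+1}}{m_{2h}}\ge m_{2h}^{1/(2h)}\ge(1+\alpha)e^{-\alpha/4}\ge1+\frac\alpha2 .
$$

Since $\varphi_v\ge0$ and $G\ge G_s$ entrywise, it follows that

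$$
\langle\varphi_v,G\varphi_v\rangle\ge\tfrac\alpha2\|\varphi_v\|^2.\tag{6}
$$

Scan $K_{s_{\max}}$ in nondecreasing order of $s_v$. If an earlier anchor $a$ has $\langle\varphi_v,\varphi_a\rangle\ge1/n$, set $a(v)=a$. Otherwise declare $v$ an *anchor* and set $a(v)=v$. In both cases $s_{a(v)}\le s_v$, so

$$
\big((I+G_{s_v})^{2h}\big)_{v,a(v)}\ge\langle\varphi_v,\varphi_{a(v)}\rangle\ge1/n.\tag{7}
$$

Let $R$ be the set of anchors, and let $X=\sum_{a\in R}\varphi_a\varphi_a^T/\|\varphi_a\|^2$. The normalized vectors have pairwise inner products in $[0,1/n]$, so $\|X\|\le2$. By (6) and Lemma 2.5, $\alpha|R|/2\le2\rho(\alpha/4)+\alpha|R|/4$. Therefore

$$|R|\le r_0:=\min\{n,\,8k/\alpha\}.$$

*Part 3: offsets.* We now describe a computation that does not use $\pi^*$. For an arc $e\in A$ incident with $v$, let $c(e,v)$ be its cost if $v$ is its tail, and the negative of its cost otherwise. Let $e(v)$ be its other end. Put $\beta=4^{-h}/(2n^2)$.

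For every node $a$ and every scale $s$, compute tables $T_0,\dots,T_{2h}$ indexed by $V\times\mathbb Z$. The only nonzero entry of $T_0$ is $T_0(a,0)=1$. To obtain $T_{t+1}(v,y)$, form

$$
T_t(v,y)+\sum_{e\ni v}\frac{w_e}{\mu_v}\sum_{l=-5}^{5}T_t\Big(e(v),\,y-\big\lfloor c(e,v)/s\big\rfloor-l\Big),
$$

and replace the result by zero if it is below $\beta$. By induction, $\sum_yT_t(v,y)\le12^t$. Each row therefore has at most $12^{2h}/\beta=n^{O(1/\alpha)}$ nonzero entries, and only these are stored.

Let $y^*_v=\lfloor(\pi^*_v-\pi^*_a)/s\rfloor$. For $e\in E_s$ incident with $v$, we have

$$\big|y^*_v-y^*_{e(v)}-\lfloor c(e,v)/s\rfloor\big|\le5.$$

The nonnegative matrix $S=D^{-1/2}(I+G_s)D^{1/2}$ has row sums at most 2. The recurrence gives $T_{t+1}(v,y^*_v)\ge\sum_jS_{vj}T_t(j,y^*_j)-\beta$. By induction,

$$
T_t(v,y^*_v)\ge(S^t)_{va}-(2^t-1)\beta .
$$

For $s=s_v$ and $a=a(v)$, inequality (7) gives

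$$(S^{2h})_{va}\ge\frac1n\sqrt{\frac{\mu_a}{\mu_v}}\ge\frac1{2n^2}=4^h\beta.$$

Hence $T_{2h}(v,y^*_v)>0$.

Let $B$ consist of $\pm nC$ and all numbers $sy$ and $sy+s-1$ for which $T_{2h}(v,y)>0$ for some $v$ in a table of scale $s$. The set $B$ is computed in time $\ell^{O(1/\alpha)}$.

*Part 4: enclosing the optimum.* For $v\in K_{s_{\max}}$, put

$$o_v^-=s_v\big\lfloor(\pi^*_v-\pi^*_{a(v)})/s_v\big\rfloor,\qquad o_v^+=o_v^-+s_v-1.$$

For every other node, choose any anchor as $a(v)$ and put $o_v^\pm=\pm nC$. By Part 3, all these offsets belong to $B$.

The potentials $\hat\pi^\pm_v=\pi^*_{a(v)}+o^\pm_v$ satisfy $\hat\pi^-\le\pi^*\le\hat\pi^+$. Let $e=(i,j)$ be a residual copy of an arc that is not lost. If $\pi^*_i-\pi^*_j\le c'_e$, then (5) gives $\hat\pi^+_i-\hat\pi^-_j\le c'_e$. Each lost arc has at most two residual copies, so

$$F(\hat\pi^+,\hat\pi^-)\le\mathrm{OPT}+6\alpha W.$$

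*Part 5: the values of the anchors.* Consider the following system in variables $\zeta_a$, $a\in R$:

$$
\begin{aligned}
(\zeta_{a(i)}+o_i^+)-(\zeta_{a(j)}+o_j^-)&\le c'_e&&\text{for }e=(i,j)\in A'\text{ with }\hat\pi^+_i-\hat\pi^-_j\le c'_e,\\
(\zeta_{a(i)}+o_i^-)-(\zeta_{a(j)}+o_j^+)&\le\operatorname{dist}(i,j)&&\text{whenever }\operatorname{dist}(i,j)<\infty .
\end{aligned}
$$

It is satisfied by $\zeta_a=\pi^*_a$. Let $\zeta$ be its path solution, and put $\pi^\pm_v=\zeta_{a(v)}+o_v^\pm$. The first group of inequalities gives $F(\pi^+,\pi^-)\le F(\hat\pi^+,\hat\pi^-)$. The second group and Lemma 2.3(a) give an admissible $\pi^\circ$ between $\pi^-$ and $\pi^+$. Thus (4) holds.

Every arc length of this system belongs to the computable set

$$
\Theta=\{\theta+o-o':\ o,o'\in B,\ \theta\text{ is a residual cost or a finite value of dist}\},
$$

which contains zero. Order the anchors along a shortest path forest. Their values then occur in a sequence $0=\tau_0,\tau_1,\dots,\tau_{r_0}$ in which every term after the first is an earlier term plus an element of $\Theta$.

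There are at most $(n|\Theta|)^{r_0}=\ell^{O(k/\alpha^2)}$ such sequences. For each of them, output $L=\{\tau_l+o:0\le l\le r_0,\ o\in B\}$. □

### 4.2. Imitating a potential

A *profile* $P$ on $L$ gives each node $j$ a probability distribution $P_j$ on $L$. When a profile is an argument of $F$, we take the expectation over a potential whose coordinates are drawn independently from the $P_j$.

A *half-line* means a downward closed subset of $\mathbb R$, including $\emptyset$ and $\mathbb R$. The next observation is the reason why our eigenvalue threshold does not depend on $|L|$.

**Lemma 4.2.** *For a finitely supported nonnegative measure $\nu$ on $\mathbb R$, there is a list of $2Q$ half-lines with the following property. Every half-line $J$ satisfies $J^-\subseteq J\subseteq J^+$ for two members of the list with $\nu(J^+\setminus J^-)\le\alpha\nu(\mathbb R)$.*

**Proof.** The case $\nu=0$ is trivial. Otherwise, for $1\le l<Q$, let $t_l$ be the least $t$ with $\nu((-\infty,t])\ge l\alpha\nu(\mathbb R)$. List $\emptyset$, $\mathbb R$, and all the sets $(-\infty,t_l)$ and $(-\infty,t_l]$.

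Suppose that $J$ contains exactly the first $l$ of these quantiles. Take $J^-=(-\infty,t_l]$, or $\emptyset$ if $l=0$. Take $J^+=(-\infty,t_{l+1})$, or $\mathbb R$ if $l=Q-1$. □

We call these half-lines the *brackets* of $\nu$. The next proof combines subspace enumeration (Arora, Barak, & Steurer, 2010; Kolla, 2011) with a boosting argument of the kind used by Trevisan, Tulsiani, and Vadhan (2009). The brackets are recomputed after every update.

**Lemma 4.3.** *Given a finite $L\subset\mathbb Z$ with $|L|\ge2$, one can compute a family $\mathcal P(L)$ of profiles in time $|L|^{O(k/\alpha^{13})}$ times a polynomial in the length of the data. For every $z\in L^V$, some $P\in\mathcal P(L)$ satisfies*

$$
|F(y,P)-F(y,z)|\le30\alpha W,\qquad |F(P,y)-F(z,y)|\le30\alpha W\qquad\forall y\in\mathbb R^V.\tag{8}
$$

**Proof.** We attach to each profile $P$ a small set of successors that does not depend on $z$. We then show that if (8) fails, some successor is closer to $z$.

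*Part 1: tests.* Let $I_{j,1},\dots,I_{j,2Q}$ be the brackets of $P_j$. Define vectors $\delta_b\in[-1,1]^V$ by

$$\delta_b(j)=\mathbf 1[z_j\in I_{j,b}]-P_j(I_{j,b}).$$

For each node $i$, let $\nu_i^z$ be the measure with an atom of mass $w_e$ at $z_j+c'_e$ for each $e=(i,j)\in A'$. Let $\nu_i^P$ be its expectation under $P$. The two measures have the same total mass, which is at most $\mu_i$. Moreover,

$$F(y,z)=\sum_i\nu_i^z\big((-\infty,y_i)\big),$$

and the same formula holds for $P$.

Let $J_{i,1},\dots,J_{i,2Q}$ be the brackets of $\nu_i^P$. For every half-line $J$, Lemma 4.2 gives

$$
|\nu_i^z(J)-\nu_i^P(J)|\le\alpha\mu_i+\max_a|\nu_i^z(J_{i,a})-\nu_i^P(J_{i,a})|.\tag{9}
$$

Fix an index $a$ and an arc $e=(i,j)\in A'$. The half-line $J'=J_{i,a}-c'_e$ lies between two brackets of $P_j$, as in Lemma 4.2. Denote their indices by $b^-(e,a)$ and $b^+(e,a)$. Then

$$
\delta_{b^-(e,a)}(j)-\alpha\le\mathbf 1[z_j\in J']-P_j(J')\le\delta_{b^+(e,a)}(j)+\alpha .
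$$

Let $M^{a,b,\pm}_{ij}$ be the total penalty of the residual arcs $e$ from $i$ to $j$ with $b^\pm(e,a)=b$. Summing over the arcs leaving $i$ gives

$$
|\nu_i^z(J_{i,a})-\nu_i^P(J_{i,a})|\le\alpha\mu_i+\sum_{b,\pm}\big|(M^{a,b,\pm}\delta_b)_i\big|.
$$

Together with (9), this yields for every $y$

$$
|F(y,z)-F(y,P)|\le6\alpha W+\sum_{a,b,\pm}\|M^{a,b,\pm}\delta_b\|_1.\tag{10}
$$

The last sum has $8Q^2$ terms.

The same argument applies to $F(z,y)$. Use the arcs $e=(j,i)$ entering $i$, with atoms at $z_j-c'_e$. Their contribution to $F(z,y)$ is their total mass minus the mass of $(-\infty,y_i]$.

In all we obtain $16Q^2$ *tests* $(M,b)$. Each is determined by $P$ alone and satisfies $0\le M_{ij}\le\omega_{ij}$. By (10) and its counterpart, if (8) fails, then some test satisfies

$$
\|M\delta_b\|_1>3\alpha^3W.\tag{11}
$$

*Part 2: directions.* Use the inner product $\langle g,g'\rangle_\mu=\sum_j\mu_jg_jg'_j/(3W)$ and its norm. For a test $(M,b)$, consider the vectors

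$$g=D^{-1}M^T\sigma,\qquad \sigma\in\{-1,1\}^V.$$

They lie in $[-1,1]^V$. They also lie in the image of the unit ball under $D^{-1}M^T$. This image is an ellipsoid whose semi-axes are the singular values of $D^{-1/2}MD^{-1/2}$. All of them are at most 1, and by Lemma 2.6 at most $r=\min\{n,4k/\gamma^2\}$ of them exceed $\gamma$.

Take a cubic grid of mesh $\gamma/\sqrt r$ in the span of the $r$ longest axes, and keep its points of norm at most 2. There are $O(1/\gamma)^r$ such points, and every $g$ is within $3\gamma/2$ of one of them. Allowing another $\gamma/2$ for rounding, we may use an approximate singular value decomposition and rational points. Truncate all coordinates to $[-1,1]$, which does not increase the distance to any $g$. Call the resulting set $\mathcal N(M)$.

If (11) holds, let $\sigma$ be the sign vector of $M\delta_b$. Then $\langle g,\delta_b\rangle_\mu>\alpha^3=4\gamma$. Since $\|\delta_b\|_\mu\le1$, some $g'\in\mathcal N(M)$ satisfies

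$$
\langle g',\delta_b\rangle_\mu\ge2\gamma.\tag{12}
$$

*Part 3: successors.* For every test $(M,b)$ and every $g'\in\mathcal N(M)$, define a successor $P'$ by

$$
P'_j(t)=P_j(t)\Big(1+\gamma g'_j\big(\mathbf 1[t\in I_{j,b}]-P_j(I_{j,b})\big)\Big),\qquad t\in L.
$$

Each $P'_j$ is a probability distribution, and it is positive if $P_j$ is. Consider

$$\Phi(P)=\sum_j\frac{\mu_j}{3W}\ln\frac1{P_j(z_j)}\ge0.$$

We have $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$. Thus the successor given by (12) satisfies

$$\Phi(P)-\Phi(P')\ge\gamma\langle g',\delta_b\rangle_\mu-\gamma^2\ge\gamma^2.$$

The uniform profile has $\Phi=\ln|L|$. Let $\mathcal P(L)$ consist of all profiles reached from it in at most $\lceil\gamma^{-2}\ln|L|\rceil$ steps. Since $\Phi$ cannot become negative, one of them satisfies (8).

Each profile has $16Q^2\cdot O(1/\gamma)^r$ successors. Hence

$$\ln|\mathcal P(L)|=O\big(k\gamma^{-4}\ln(1/\gamma)\ln|L|\big)=O(k\alpha^{-13}\ln|L|).$$

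In each step, the bit length of a common denominator at most doubles, apart from an additive polynomial term. It therefore stays within the stated time bound. □

## 5. The proposed algorithm

In this section, the two procedures are combined with the lemmas of Section 2.

Each of $F(y,P)$ and $F(y,z)$, as a function of $y$, is the weight of the unmet members of a set of upper requests. Likewise, $F(P,y)$ and $F(z,y)$ are given by lower requests. Hence Lemma 2.3(b) solves both minimizations in Step 4 below.

**Algorithm 1.**

**Step 1:** Construct the residual network. If the lengths $\bar c$ give a negative cycle, stop and report that (2) is infeasible.

**Step 2:** Set $Q=\lceil132/\varepsilon\rceil$. Compute the sets $L$ of Lemma 4.1 and the families $\mathcal P(L)$ of Lemma 4.3. If the modifications are unbounded, go to Step 3. Otherwise go to Step 4.

**Step 3:** For each $L$ and each $P\in\mathcal P(L)$, fix the node values one at a time, never increasing the conditional expectation of $f$. Record the resulting potential. Go to Step 5.

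**Step 4:** For each $L$ and each pair $P^-,P^+\in\mathcal P(L)$:

(a) find an admissible $y$ minimizing $F(y,P^-)+F(P^+,y)$;

(b) find an admissible $z$ minimizing $F(y,z)+F(z,y)$;

(c) record $\lfloor(y+z)/2\rfloor$.

**Step 5:** Take a recorded potential with the least value of $f$, and output the cost vector given by Lemma 2.2.

**Theorem 5.1.** *Let $0<\varepsilon\le1$ and $k=\rho\big((\varepsilon/300)^6\big)$. Algorithm 1 is deterministic and runs in time $\ell^{O(k/\varepsilon^{14})}$. If (2) is feasible, it returns a feasible integer cost vector of value at most*

$$2\,\mathrm{OPT}+\varepsilon W.$$

*If the modifications are unbounded, the value is at most $\mathrm{OPT}+\varepsilon W$.*

**Proof.** Since $\alpha\ge\varepsilon/133$, we have $\gamma^2/4=(\alpha/2)^6\ge(\varepsilon/300)^6$. The rank used in Section 4 is therefore at most $k$. The time bound follows from Lemmas 4.1 and 4.3.

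Let $L,\pi^-,\pi^\circ,\pi^+$ satisfy (4). Let $P^-$ and $P^+$ satisfy (8) for $\pi^-$ and $\pi^+$, respectively.

Suppose first that the modifications are unbounded, so that every potential is admissible. Let $Y,Y'$ be independent samples from $P^-$. Since there are no loops, $\mathbb Ef(Y)=\mathbb EF(Y,Y')$. Applying the two inequalities of (8) in turn gives

$$
\mathbb Ef(Y)\le F(P^-,\pi^-)+30\alpha W\le F(\pi^-,\pi^-)+60\alpha W\le\mathrm{OPT}+66\alpha W.
$$

The last step uses (4) and the monotonicity of $F$. Step 3 records a potential of at most this value.

In the general case, consider the potentials $y,z$ found for the pair $P^-,P^+$. The potential $\pi^\circ$ is a candidate in both minimizations. Therefore

$$
\begin{aligned}
F(y,z)+F(z,y)&\le F(y,\pi^\circ)+F(\pi^\circ,y)&&\text{by the choice of }z\\
&\le F(y,\pi^-)+F(\pi^+,y)&&\text{by monotonicity}\\
&\le F(y,P^-)+F(P^+,y)+60\alpha W&&\text{by (8)}\\
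&\le F(\pi^\circ,P^-)+F(P^+,\pi^\circ)+60\alpha W&&\text{by the choice of }y\\
&\le F(\pi^\circ,\pi^-)+F(\pi^+,\pi^\circ)+120\alpha W&&\text{by (8)}\\
&\le2F(\pi^+,\pi^-)+120\alpha W&&\text{by monotonicity}\\
&\le2\,\mathrm{OPT}+132\alpha W&&\text{by (4).}
\end{aligned}
$$

Since $132\alpha\le\varepsilon$, Lemmas 2.4 and 2.2 complete the proof. □

**Corollary 5.2.** *For fixed $\varepsilon$, the guarantees of Theorem 5.1 are obtained:*

*(a) in polynomial time on networks with $W=\Omega(n^2\max_{i,j}\omega_{ij})$;*

*(b) in polynomial time on $(\varepsilon/300)^6$-expanders;*

*(c) in time $\ell^{O(n^2/m)}$ on all networks with unit penalties and no parallel arcs.*

**Proof.** Parts (a) and (c) follow from (3). In part (b), $k=1$. □

The networks of Theorem 3.2 belong to class (a), so the factor 2 is optimal there under SSEH and P ≠ NP.

Class (b) contains sparse networks. A random regular graph of sufficiently large constant degree, with unit penalties, belongs to it with high probability (Friedman, 2008). The directions, costs, flow and bounds may be chosen after the graph is drawn.

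## 6. Interior flows

In this section, the additive term is removed when every arc has both of its residual copies and the network is an expander.

In this case each unmodified arc imposes an equation $\pi_i-\pi_j=c_{ij}$, so the problem without bounds is a unique game over the integers. For finite label sets, nearly satisfiable unique games on expanders were treated by Arora et al. (2008). An approximation scheme on complete graphs was given by Méot, de Mesmay, Mühlenthaler, and Newman (2023). We follow the approach of Karpinski and Schudy (2009), which corrects an additive approximation when its value is small.

**Theorem 6.1.** *Fix $0<\varepsilon\le1$. Suppose that (2) is feasible, that $0<x^0_{ij}<u_{ij}$ on every arc, and that the network is an $(\varepsilon/1200)^{12}$-expander. Then a solution of value at most $(2+\varepsilon)\mathrm{OPT}$ can be found in polynomial time. If the modifications are unbounded, the value is at most $(1+\varepsilon)\mathrm{OPT}$.*

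**Proof.** Put $\delta=\varepsilon/1200$, and run Algorithm 1 with accuracy $\varepsilon'=\varepsilon\delta/4$. Since $(\varepsilon'/300)^6=\delta^{12}$, this takes polynomial time. Let $\pi$ be the potential obtained.

If $f(\pi)>\delta W$, Theorem 5.1 gives $\mathrm{OPT}\ge\delta W/4$. Then $\varepsilon'W\le\varepsilon\,\mathrm{OPT}$, and we are done.

Now let $\pi$ be any admissible integer potential with $\phi=f(\pi)\le\delta W$. Let $y$ be an admissible minimizer of $F(y,\pi)+F(\pi,y)$, found by Lemma 2.3(b). We show that

$$
f(y)\le\mathrm{OPT}+\tfrac\varepsilon4\,\phi.\tag{13}
$$

Write $\operatorname{vol}X=\sum_{i\in X}\deg(i)$ and $\omega(X,Y)=\sum_{i\in X,\,j\in Y}\omega_{ij}$. Expansion implies, for every node set $Z$,

$$
\omega(Z,Z)\le\Big(\frac{\operatorname{vol}Z}{2W}+\delta\Big)\operatorname{vol}Z.\tag{14}
$$

Let $\pi^*$ be optimal, and partition $V$ into the level sets of $\pi-\pi^*$. An arc between different level sets is violated by $\pi$ or by $\pi^*$. Such arcs therefore have total penalty at most $2\phi$. Summing (14) over the level sets shows that one of them has volume at least $(1-3\delta)2W$.

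Shift $\pi^*$ by a constant so that it agrees with $\pi$ on that level set, and let $X$ be its complement. By (14),

$$(1-4\delta)\operatorname{vol}X\le\omega(X,V\setminus X)\le2\phi,$$

so $\operatorname{vol}X\le3\phi$.

Let $f_v(t;\pi)$ be the penalty of the arcs at $v$ whose equations fail when $v$ receives $t$ and the other nodes keep their values in $\pi$. Then $F(y,\pi)+F(\pi,y)=\sum_vf_v(y_v;\pi)$. Put

$$Y=\{v:y_v\ne\pi^*_v\},\qquad \Delta=\sum_{v\in Y}\big(f_v(y_v;\pi^*)-f_v(\pi^*_v;\pi^*)\big).$$

For every $t$, we have $|f_v(t;\pi)-f_v(t;\pi^*)|\le\omega(\{v\},X)$. Comparing the minimizer $y$ with the admissible potential $\pi^*$ gives

$$\Delta\le2\omega(Y,X)\le6\phi.$$

An equation cannot hold for two different values of the same end. Hence $f_v(y_v;\pi^*)+f_v(\pi^*_v;\pi^*)\ge\deg(v)$ for $v\in Y$, and

$$\operatorname{vol}Y\le\Delta+4\,\mathrm{OPT}\le10\phi.$$

Thus $Z=X\cup Y$ has volume at most $13\phi$, and (14) gives $\omega(Z,Z)\le100\delta\phi$.

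An arc with at most one end in $Y$ contributes equally to $f(y)-f(\pi^*)$ and to $\Delta$. For an arc with both ends in $Y$, the first contribution exceeds the second by at most twice its penalty. Therefore

$$f(y)-\mathrm{OPT}\le\Delta+\omega(Y,Y)\le3\omega(Z,Z)\le300\delta\phi,$$

which is (13).

Repeat this correction $\lceil\log_4(2W/\varepsilon)\rceil$ times, always keeping the better potential. By (13), the final value is at most $(1+\varepsilon/3)\mathrm{OPT}+\varepsilon/2$. Since the penalties are integers, this value is zero if $\mathrm{OPT}=0$, and at most $(1+\varepsilon)\mathrm{OPT}$ otherwise. □

## 7. Conclusion

The sum-type IMCF problem was studied on networks of bounded threshold rank, with costs of arbitrary size. Up to an additive error $\varepsilon W$, it can be solved in polynomial time within a factor of 1 when the modifications are unbounded, and within a factor of 2 in general. Under SSEH and P ≠ NP, the second factor is optimal. For interior flows on sufficiently good expanders, the guarantees are purely multiplicative.

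It remains open whether the factor 2 is also necessary for interior flows, and whether the dependence on $\varepsilon$ can be moved out of the exponent of the input length.
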